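# Polynomial-Time Tomography of Restricted Boltzmann Machine States

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are a popular way to describe many-body quantum states, but they are usually fitted to measurement data by heuristics. We give a polynomial-time tomography algorithm for the original model of this kind, the Restricted Boltzmann Machine (RBM) state. From single-qubit Pauli measurements it recovers every amplitude, phase included, to small relative error. We assume that the weights at each unit have bounded $\ell_s$ norm for some $s<1$, that the visible biases are bounded, and that no hidden unit comes close to vanishing. The connectivity is unknown and may be complete, and nothing is assumed about signs, minimum weights, the number of hidden units, or mixing. This answers a question of Zhao, Guo, Luo and Rebentrost, whose algorithm learns only magnitudes, for bounded-degree RBMs with consistent signs. Our starting point is the link between RBMs and two-layer networks found by Goel, Klivans and Koehler. We also prove two limitations. With computational-basis measurements alone, the task is as hard as sparse parity with noise. At $s=1$, measurements of the kind we use need superpolynomially many copies.

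## 1 Introduction

Quantum state tomography is the task of reconstructing a state from measurements of independent copies. A general state of $n$ qubits needs exponentially many copies, so large experiments rely on a model. Provable algorithms exist for several models, including matrix product states (Cramer et al., 2010), low-degree phase states (Arunachalam et al., 2022), and outputs of shallow circuits on a lattice (Kim et al., 2024; Landau and Liu, 2025).

Neural networks are a widely used alternative that needs neither a fixed geometry nor low entanglement. Carleo and Troyer (2017) introduced the *Restricted Boltzmann Machine* as a wave function, and Torlai et al. (2018) made it the basis of neural-network tomography. An *RBM state* has amplitudes

$$
\psi(z)\ \propto\ \exp\Big(\sum_i a_iz_i\Big)\prod_j\cosh\Big(c_j+\sum_i W_{ij}z_i\Big)^{\alpha_j},\qquad z\in\{0,1\}^n,
$$

where $j$ ranges over finitely many *hidden units*. We allow two kinds of unit.

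- A *complex* unit has complex parameters and $\alpha_j=1$. These give the model of Carleo and Troyer.
- A *real* unit has real $c_j$ and $W_{ij}$, and any complex exponent with $|\alpha_j|\le1$. The exponents $1/2$ and $\mathrm i/2$ give the amplitude and phase networks of Torlai et al.

The learner receives copies of $\psi$. The parameters are not identifiable, so the goal is a compact description of the amplitudes up to a common factor.

Two kinds of guarantee are known. Zhao et al. (2023) adapt the algorithms of Bresler et al. (2019) and Goel (2019). They learn the magnitudes $|\psi(z)|$ when the RBM has bounded degree, a minimum edge weight, and weights of a single sign at each hidden unit, and they leave the learning of phases open. Huang et al. (2024) learn general neural-network states from polynomially many copies, provided that a Markov chain for $|\psi|^2$ mixes rapidly. Their algorithm searches a net of hypotheses and takes exponential time.

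So the known results either (1) give up the phases and most of the model, or (2) give up computational efficiency. There is also a reason to doubt that one can have both. RBM distributions encode sparse parities with noise (Bresler et al., 2019), so even the classical problem is believed to need superpolynomial time.

In this paper we show that RBM states with approximately sparse weights can nevertheless be learned in polynomial time. The key idea is due to Goel, Klivans and Koehler (2020): one visible unit of an RBM is predicted from the others by a two-layer network with analytic activations, which can be learned by $\ell_1$-constrained regression on monomials. We apply it to the state of one qubit after the others are measured. Used directly, it needs superpolynomially many monomials. We show how to find the few that matter by leaving several qubits in superposition (Section 2). We then show that coherent measurements and approximate sparsity are both needed (Section 3).

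## 2 Learning RBM States via Feedforward Networks

**Relationship between RBM states and feedforward networks.** We begin with the quantum counterpart of Theorem 1 of Goel et al. (2020).

**Theorem 1.** *Let $\psi$ be an RBM state with no zero amplitude. Measure all qubits except $i$ in the computational basis, with outcome $z_{\sim i}$. Then qubit $i$ is left in the pure state proportional to $|0\rangle+e^{g_i}|1\rangle$, where*

$$
g_i=a_i+\sum_j\alpha_j\,f_{W_{ij}}\Big(c_j+\sum_{k\ne i}W_{kj}z_k\Big),\qquad f_w(x)=\log(\cosh w+\sinh w\tanh x).
$$

*The logarithm is the real one for real units, and any branch for complex units.*

*Proof.* The coefficient of $|1\rangle$ is the ratio of the amplitudes at $z_i=1$ and $z_i=0$. Apply $\cosh(x+w)/\cosh x=\cosh w+\sinh w\tanh x$ to each hidden unit. ∎

Thus each copy yields a noisy labeled example for a two-layer network with complex output. Since RBMs with enough hidden units approximate every state, the weights must be limited.

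**Definition 1.** Let $0<s\le1$ and $\lambda\ge1$. An RBM state is *$(s,\lambda)$-bounded* if for all $i$, $j$ and $z$,

$$
|a_i|\le\lambda,\qquad \sum_{j'}|W_{ij'}|^s\le\lambda,\qquad \sum_{i'}|W_{i'j}|^s\le\lambda,\qquad \Big|\cosh\Big(c_j+\sum_{i'}W_{i'j}z_{i'}\Big)\Big|\ge\frac1\lambda .
$$

The last condition is automatic for real units. Up to constants, the case $s=1$ is the norm condition of Goel et al. (2020).

**Example 1.** Bounded degrees and bounded weights give the two norm conditions for every $s$. The class therefore contains the RBM states of Zhao et al. (2023), without their sign and minimum-weight conditions, multiplied by any bounded-degree phase network. It also contains $\sum_z\sqrt{p(z)}\,|z\rangle$ for every bounded-degree Ising model $p$ with bounded couplings and fields, however slowly $p$ mixes.

**Example 2.** Place boundedly many visible and hidden units at each site of $\mathbb Z^d$, and let $|W_{ij}|=O((1+\operatorname{dist}(i,j))^{-\kappa})$. For every $\kappa>d$, the norm conditions hold with any $s\in(d/\kappa,1)$. So fully connected networks with any summable power law are allowed. The learner is not told the positions.

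**Tomography in polynomial time.** Our main result is the following.

**Theorem 2** (Informal version of Theorem 5)**.** *Fix $s<1$ and $\lambda$. Every $(s,\lambda)$-bounded RBM state can be learned to relative error $\epsilon$ in every amplitude, up to a global phase, with $\mathrm{poly}(n,1/\epsilon)$ copies and time. Only single-qubit Pauli measurements are used.*

The algorithm maintains a sparse polynomial $\hat F$ approximating $\log\psi$, and halves the largest coefficient error in each round. Write $\psi\propto e^{\hat F}e^{R}$. A round has three steps.

1. List the monomials that may matter to the residual $R$.
2. Regress the labels of Theorem 1 on products of these monomials.
3. Convert the resulting predictors into coefficients.

Step (1) is where the parity barrier is crossed. For a set $T$ of qubits, we estimate a mean square $N_T$ of the mixed difference $\partial_Te^R$. If $R$ is a multiple of the parity on a set $S$, then $N_T>0$ exactly when $T\subseteq S$, so $S$ can be grown one element at a time.

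In general, $N_T$ also picks up products of unrelated monomials, because we see $e^R$ and not $R$. We cannot simply take a logarithm, since each conditional state is typically seen only once. What saves us is that $R$ is already locally small. Only products of a constant number of monomials rise above the threshold, so the list has polynomial size. Conversely, every monomial that matters is a union of a constant number of listed sets.

Step (3) removes the need for mixing. It reads the coefficients of $R$ from a Taylor expansion at a typical sample, and so controls $\psi$ even on configurations that are never observed.

**Remark 1.** The output $e^{\hat F}$ can be rewritten as an RBM state with polynomially many complex units, though not with the same norm bounds. The factor $1+(e^{\hat F_S}-1)\exp(L\sum_{i\in S}(z_i-1))$ is a hidden unit up to visible biases, and it equals $\exp(\hat F_S\prod_{i\in S}z_i)$ up to an error $O(e^{-L})$.

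## 3 Limits of Nearly Classical Measurements

Call a learner *$\ell$-local* if it treats each copy as follows. It chooses at most $\ell$ qubits, measures the others in the computational basis, and then applies any measurement to the chosen ones. Each choice may depend on all earlier outcomes. Our algorithm is $o(\log(n/\epsilon))$-local. The training procedure of Torlai et al. (2018) and the basic protocol of Huang et al. (2024) also rotate only a few qubits per copy.

Some coherence is needed even when there are no phases to learn.

**Theorem 3** (Informal version of Theorem 6)**.** *If sparse parity with noise is hard, then for every $s$ and $\lambda$, no $0$-local algorithm learns the $(s,\lambda)$-bounded states with positive amplitudes in polynomial time.*

Together, Theorems 2 and 3 give a class of RBM distributions that is learnable in polynomial time from quantum examples but, under this assumption, not from classical ones. The next bound is unconditional, and shows that the range of $s$ in Theorem 2 is the best possible for local learners.

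**Theorem 4** (Informal version of Theorem 7)**.** *Every $\sqrt n$-local learner for $(1,5)$-bounded states needs $n^{\omega(1)}$ copies.*

## 4 Discussion: Comparison to Prior Work on Learning States and Polynomials

Goel et al. (2020) regress on all monomials up to a given degree. For the states in Theorem 2 this takes time $n^{O(\log n/\log\log n)}$ at constant $\epsilon$. Their guarantee for learning an RBM distribution also assumes nondegeneracy, and its cost is exponential in the two-hop degree. Arunachalam et al. (2022) use the one-qubit measurement of Theorem 1 to learn phase states of constant degree. For RBMs of bounded degree, our steps (2) and (3) already suffice. Step (1) is what handles unbounded degree.

Several ingredients have precedents.

- Growing sets by a monotone statistic goes back to Kushilevitz and Mansour (1993) and Agrawal and Srikant (1994). Awasthi et al. (2013) do this for sparse polynomials under locally smooth distributions. They can query the polynomial throughout a small subcube, whereas we get one copy of its exponential there.
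- Alternating between reducing a residual and searching for its support is the strategy of Bakshi et al. (2024), who learn local Hamiltonians from access to the time evolution.
- Cohen et al. (2011) derive $\ell_s$ summability of Taylor coefficients from Cauchy estimates, for parametric differential equations.

Our result has limits. The degree of the polynomial running time depends on $s$ and $\lambda$ and is large. States with zero amplitudes are not covered. Like an RBM itself, the output gives ratios of amplitudes, and not a sampler or a preparation circuit. We do not know whether nonlocal measurements allow polynomial time at $s=1$.

## A Outline of the Appendix

**Appendix B. Approximation Guarantees for RBM States.** We use analyticity of the activations to show that the coefficients of $\log\psi$ are $\ell_s$-summable, and we define the invariant that the algorithm maintains.

**Appendix C. Finding the Relevant Monomials.** We analyze step (1).

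**Appendix D. Learning RBM States by Learning Feedforward Networks.** We analyze steps (2) and (3) and prove the main theorem.

**Appendix E. Lower Bounds.** We prove the results of Section 3.

In Appendices B–D, $\psi$ is a normalized $(s,\lambda)$-bounded state with $s<1$, and $\nu=1-s$. Constants, including those in $O(\cdot)$ and $\mathrm{poly}(\cdot)$, depend only on $s$ and $\lambda$, which the algorithm knows. Expectations are over $Z\sim p=|\psi|^2$. Running time counts arithmetic operations, including $\exp$ and $\log$.

## B Approximation Guarantees for RBM States

### B.1 Preliminaries: Polynomials on the Cube

Write $z_S=\prod_{i\in S}z_i$. Every $f:\{0,1\}^n\to\mathbb C$ has a unique expansion $f=\sum_Sf_Sz_S$. The norm $\|f\|=\sum_S|f_S|$ dominates $\max|f|$. It is submultiplicative, because $z_Sz_T=z_{S\cup T}$.

For $U\subseteq T$, let $z^{T\to U}$ be $z$ with its bits in $T$ replaced by the indicator of $U$. The mixed difference

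$$
\partial_Tf(z)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(z^{T\to U})=\sum_{S\supseteq T}f_S\,z_{S\setminus T}
$$

does not depend on the bits in $T$. For every $z$ we have the Taylor formula

$$
f_T=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\,z_{S\setminus T}\,\partial_Sf(z). \tag{1}
$$

Indeed, for $V\supseteq T$ the coefficient of $f_V$ on the right is $z_{V\setminus T}\sum_{T\subseteq S\subseteq V}(-1)^{|S\setminus T|}$, which vanishes unless $V=T$.

### B.2 Summability of the Log-Amplitude

**Lemma 1.** *There are a constant $C$ and a polynomial $F$ with $F_\emptyset=0$ and $\psi\propto e^F$ such that, for all $i$ and all $k\ge1$,*

$$
\sum_{S\ni i,\ |S|=k}|F_S|^s\le \frac{C^k}{(k!)^{\nu}}.
$$

*Proof.* Suppose $|\cosh\zeta|\ge1/\lambda$. Then $|\tanh\zeta|^2\le1+\lambda^2$, so $|\tanh\zeta|\le2\lambda$. For $|v|\le r:=1/(8\lambda)$, the ratio

$$
\frac{\cosh(\zeta+v)}{\cosh\zeta}=\cosh v+\tanh\zeta\,\sinh v \tag{2}
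$$

is within $1/2$ of $1$. Its principal logarithm $L_\zeta(v)$ is therefore analytic and bounded by $1$ on this disc. Cauchy's estimate gives $|L_\zeta^{(k)}(v)|\le k!\,(2/r)^k$ for $|v|\le r/2$.

Fix a hidden unit with bias $c$ and weights $w$, and a constant $t\in(0,1]$ with $\lambda t^\nu\le r/2$. Call $i$ *heavy* if $|w_i|\ge t$, and *light* otherwise. The moduli of the light weights sum to at most $\lambda t^\nu\le r/2$. Define

$$
\zeta(z)=c+\sum_{i\text{ heavy}}w_iz_i,\qquad G(z)=\operatorname{Log}\frac{\cosh\zeta(z)}{\cosh c}+L_{\zeta(z)}\Big(\sum_{i\text{ light}}w_iz_i\Big).
$$

Both $c$ and $\zeta(z)$ are inputs to the unit at points of the cube, so the preceding bounds apply to them. We have $G(0)=0$ and $e^{G}=\cosh(c+w\cdot z)/\cosh c$, and $G$ is real for a real unit.

Since $|\zeta(z)-c|\le\lambda^{1/s}$, identity (2) bounds both $\cosh\zeta(z)/\cosh c$ and its reciprocal by a constant. So the first term of $G$ is bounded by a constant $B\ge1$.

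Let $S$ be nonempty, and let $S'$ be its light part, of size $k$. The coefficient $G_S=\partial_SG(0)$ is a signed sum of at most $2^{|S|}$ values of $\partial_{S'}G$, taken at points whose light bits are zero. If $k=0$, each value has modulus at most $B$. If $k\ge1$, each has the form

$$
\prod_{i\in S'}w_i\int_{[0,1]^{S'}}L_\zeta^{(k)}\Big(\sum_{i\in S'}w_iy_i\Big)\,dy .
$$

Heavy weights have modulus at least $t$, so in both cases

$$
|G_S|\le C_1^{|S|}\,|S|!\prod_{i\in S}|w_i|,\qquad C_1=\frac{4B}{rt}.
$$

Put $F=\sum_ia_iz_i+\sum_j\alpha_jG^{(j)}$, where $G^{(j)}$ belongs to unit $j$. Since $x\mapsto x^s$ is subadditive, the hidden units contribute at most

$$
(C_1^kk!)^s\sum_j|W_{ij}|^s\,\frac{\big(\sum_l|W_{lj}|^s\big)^{k-1}}{(k-1)!}\le\frac{k\,(C_1^s\lambda)^k}{(k!)^\nu}
$$

to the sum in the statement. The visible bias adds at most $\lambda$ when $k=1$. ∎

Fix this $F$. The network $g_i$ of Theorem 1 equals $\partial_iF$ modulo $2\pi\mathrm i$. For nonempty $S$, let $A_S=\sum_{V\supseteq S}|F_V|$.

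**Lemma 2.**

(a) *For each constant $\rho\ge1$, every $i$ and every $\xi>0$, we have $\sum_{S\ni i}\rho^{|S|}\min\{A_S,\rho^{|S|}\xi\}=O(\xi^\nu)$.*

(b) *For small $\xi$, at most $O(n\xi^{-s})$ sets have $A_S\ge\xi$. Each has size at most $D(\xi)=O\big(\log(1/\xi)/\log\log(1/\xi)\big)$.*

(c) *There is a constant $\Gamma$ with $A_{\{i\}}\le\Gamma$ for all $i$. With $\beta=1+e^{2\Gamma}$, every $h\ge0$ and every $U\subseteq T$ satisfy*

$$
\mathbb E\,h(Z^{T\to U})\le\beta^{|T|}\,\mathbb E\big[h(Z)\,\mathbf 1\{Z=Z^{T\to U}\}\big].
$$

*Proof.* We have $A_S^s\le\sum_{V\supseteq S}|F_V|^s$. By Lemma 1,

$$
\sum_{S\ni i}\rho^{2|S|}A_S^s\le\sum_k\frac{(1+\rho^2)^kC^k}{(k!)^\nu}=O(1).
$$

Part (a) follows from $\min\{x,y\}\le x^sy^\nu$. The case $\rho=1$ gives the count in (b) and the constant $\Gamma$. The size bound follows from $A_S^s\le\sum_{k\ge|S|}C^k/(k!)^\nu$.

Finally, $|\partial_iF|\le\Gamma$, so flipping one bit changes $p$ by a factor of at most $e^{2\Gamma}$. Hence $\sum_{V\subseteq T}p(z^{T\to V})\le\beta^{|T|}p(z^{T\to U})$, which proves (c). ∎

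### B.3 Hypotheses and Residuals

The coefficients of $F$ matter only modulo $2\pi\mathrm i$. For $u\in\mathbb C$, let $[u]$ be an element of $u+2\pi\mathrm i\mathbb Z$ of least modulus, and let $|u|_*=|[u]|$. This quantity satisfies the triangle inequality.

A *hypothesis* is a polynomial $\hat F$ without constant term. Its *residual* is the polynomial $R$ with $R_S=[F_S-\hat F_S]$, so that $\psi\propto e^{\hat F}e^R$.

**Definition 2.** A hypothesis is *admissible* if $|R_S|\le|F_S|$ for all $S$. It is *$\theta$-accurate* if, in addition, $|R_S|\le\theta$ for all $S$, and $\hat F_S\neq0$ only when $|F_S|\ge\theta/3$.

The zero polynomial is admissible. Every admissible hypothesis satisfies

$$
|\partial_SR|\le A_S,\qquad\|\partial_iR\|\le\Gamma,\qquad|e^{\pm\partial_i\hat F}|\le e^{2\Gamma}. \tag{3}
$$

By Lemma 1, a $\theta$-accurate hypothesis has $O(n\theta^{-s})$ terms and satisfies

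$$
\|\partial_iR\|=\sum_{S\ni i}|R_S|\le\theta^\nu\sum_{S\ni i}|F_S|^s=O(\theta^\nu). \tag{4}
$$

**Lemma 3.** *Suppose $|\tilde F_S-F_S|_*\le\theta/3$ for all nonempty $S$. Set $\hat F_S=[\tilde F_S]$ if $|\tilde F_S|_*\ge2\theta/3$, and $\hat F_S=0$ otherwise. Then $\hat F$ is $\theta$-accurate.*

*Proof.* In the first case, $|R_S|\le\theta/3\le|F_S|$. In the second, $|R_S|=|F_S|_*\le\min\{|F_S|,\theta\}$. ∎

## C Finding the Relevant Monomials

In this section $\hat F$ is $\theta$-accurate, and $\theta$ is below a sufficiently small constant. Set

$$
\xi=\theta^{2/\nu^2},\qquad D=D(\xi),\qquad K=\lceil16/\nu^3\rceil. \tag{5}
$$

Since $D=o(\log(1/\theta))$, we have $\rho^D=\theta^{-o(1)}$ as $\theta\to0$, for each constant $\rho$. We use this repeatedly.

### C.1 A Measurable Statistic

For nonempty $T$, define

$$
M_T(z)=e^{-R(z^{T\to\emptyset})}\,\partial_Te^{R}(z),\qquad N_T=\mathbb E\big[|M_T(Z)|^2\,\mathbf 1\{Z\text{ vanishes on }T\}\big].
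$$

**Lemma 4.**

(a) *Single-qubit Pauli measurements on one copy, with all qubits outside $T$ measured in the computational basis, give an unbiased estimate of $N_T$ that is bounded by $(4e^{4\Gamma})^{|T|}$.*

(b) *For $j\notin T$, we have $N_{T\cup\{j\}}\le2e^{4\Gamma}N_T$.*

*Proof.* (a) If $z$ vanishes on $T$, then $\psi\propto e^{\hat F}e^R$ gives

$$
\psi(z)M_T(z)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,e^{\hat F(z)-\hat F(z^{T\to U})}\,\psi(z^{T\to U}).
$$

The coefficients on the right form a known row vector $\langle v_z|$. By (3), its entries have modulus at most $e^{2\Gamma|T|}$. Measure the qubits outside $T$, and let $\psi_z$ be the normalized state left on $T$. Summing the squared modulus of the display over $z$ shows that $N_T$ is the mean of $|\langle v_z|\psi_z\rangle|^2$.

We estimate this by Pauli sampling, as in Flammia and Liu (2011). Choose a uniformly random Pauli string $Q$ on $T$, and measure it qubit by qubit to get $o\in\{\pm1\}$. Output $2^{|T|}\langle v_z|Q|v_z\rangle\,o$. Its conditional mean is

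$$
2^{-|T|}\sum_Q\langle v_z|Q|v_z\rangle\langle\psi_z|Q|\psi_z\rangle=|\langle v_z|\psi_z\rangle|^2,
$$

and its modulus is at most $2^{|T|}\langle v_z|v_z\rangle\le(4e^{4\Gamma})^{|T|}$.

(b) Let $z$ vanish on $T\cup\{j\}$, and let $z'$ be $z$ with bit $j$ set to $1$. Then

$$
M_{T\cup\{j\}}(z)=e^{\partial_jR(z)}M_T(z')-M_T(z).
$$

Using $p(z)\le e^{2\Gamma}p(z')$, we get

$$
p(z)|M_{T\cup\{j\}}(z)|^2\le2e^{4\Gamma}\big(p(z')|M_T(z')|^2+p(z)|M_T(z)|^2\big).
$$

Sum over $z$. ∎

### C.2 Passing between a Polynomial and Its Exponential

**Lemma 5.** *Let $T$ be nonempty, and let $h$ be a polynomial on $\{0,1\}^T$ with $\|h\|\le1/2$. Let $\phi(x)=\sum_{k\ge1}\phi_kx^k$ with all $|\phi_k|\le1$. If $T$ is not a union of at most $K$ members of a family $\mathcal B$, then*

$$
|\phi(h)_T|\le4\sum_{B\subseteq T,\ B\notin\mathcal B}|h_B|+2\|h\|^{K+1}.
$$

*Proof.* Let $h'$ be the part of $h$ supported on $\mathcal B$. Submultiplicativity gives $\|h^k-h'^k\|\le k2^{1-k}\|h-h'\|$. Summing over $k$, we get $\|\phi(h)-\phi(h')\|\le4\|h-h'\|$. By assumption, $(h'^k)_T=0$ for $k\le K$. The higher powers contribute at most $\sum_{k>K}\|h\|^k\le2\|h\|^{K+1}$. ∎

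Fix $z$ and a nonempty $T$ with $|T|\le D$. For $y\in\{0,1\}^T$, identified with a subset of $T$, put $\Delta(y)=R(z^{T\to y})-R(z^{T\to\emptyset})$. By the definitions of $\partial_B$ and $M_B$,

$$
\Delta=\sum_{\emptyset\ne B\subseteq T}\partial_BR(z^{T\to\emptyset})\,y_B,\qquad e^\Delta-1=\sum_{\emptyset\ne B\subseteq T}M_B(z^{T\to\emptyset})\,y_B .
$$

The top coefficients are $\partial_TR(z)$ and $M_T(z)$.

Only monomials of $R$ that meet $T$ contribute to $\Delta$, so (4) gives $\|\Delta\|=O(D\theta^\nu)$. Hence both $\|\Delta\|$ and $\|e^\Delta-1\|$ are at most $\theta^{\nu/2}\le1/2$. By (5), their $(K+1)$-th powers are at most $\xi^4$.

Apply Lemma 5 twice: to $h=\Delta$ with $\phi(x)=e^x-1$, and to $h=e^\Delta-1$ with $\phi(x)=\log(1+x)$. Whenever $T$ is not a union of at most $K$ members of $\mathcal B$, we obtain

$$
|M_T(z)|\le4\sum_{B}A_B+2\xi^4, \tag{6}
$$

$$
|\partial_TR(z)|\le4\sum_{B}|M_B(z^{T\to\emptyset})|+2\xi^4. \tag{7}
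$$

Both sums run over the nonempty subsets $B$ of $T$ outside $\mathcal B$.

### C.3 The Search

**Algorithm 1** FindMonomials$(\hat F,\theta)$

1. Set $\mathcal T_0=\{\emptyset\}$.
2. For $k=1,\dots,D$, consider every set $T$ of size $k$ that contains a member of $\mathcal T_{k-1}$. Estimate $N_T$ to within $\xi^6$, and put $T$ in $\mathcal T_k$ if the estimate is at least $2\xi^6$.
3. Let $\mathcal T=\bigcup_k\mathcal T_k$. Return the family $\mathcal S$ of all subsets of unions of at most $K$ members of $\mathcal T$.

**Lemma 6.** *With probability at least $1-\delta$, Algorithm 1 runs in time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$ and returns a family of size $\mathrm{poly}(n,1/\theta)$ such that $\mathbb E|\partial_SR(Z)|\le\xi$ for every $S\notin\mathcal S$.*

*Proof.* We first bound the size of the list. Let $\mathcal B=\{B\neq\emptyset:A_B\ge\xi^4\}$, which has $O(n\xi^{-4})$ members by Lemma 2(b). Suppose $T$ is nonempty, $|T|\le D$, and $T$ is not a union of at most $K$ members of $\mathcal B$. Then (6) gives

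$$
|M_T|\le(4\cdot2^D+2)\xi^4<\xi^3 .
$$

So $N_T<\xi^6$, and an accurate estimate rejects $T$.

As long as the estimates are accurate, we therefore have $|\mathcal T|\le(|\mathcal B|+1)^K$, and at most $n$ times that many estimates are made. By Lemma 4(a), Hoeffding's inequality and a union bound, polynomially many fresh copies per estimate make all of them accurate with probability $1-\delta$. Assume that this happens. Then $|\mathcal S|\le2^{KD}|\mathcal T|^K$ is polynomial.

Next, every nonempty $B$ with $|B|\le D$ and $N_B\ge\xi^4$ lies in $\mathcal T$. Indeed, by Lemma 4(b), each nonempty $T\subseteq B$ has $N_T\ge(2e^{4\Gamma})^{-D}\xi^4\ge3\xi^6$. So the subsets of $B$ are accepted level by level.

Now let $S\notin\mathcal S$. If $|S|>D$, then $|\partial_SR|\le A_S<\xi$. Otherwise, apply (7) to $S$ with the family $\mathcal T$. Each $B$ in the sum has $N_B<\xi^4$, so Lemma 2(c) gives

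$$
\mathbb E|M_B(Z^{S\to\emptyset})|^2\le\beta^DN_B\le\beta^D\xi^4 .
$$

Hence $\mathbb E|\partial_SR(Z)|\le4\cdot2^D\beta^{D/2}\xi^2+2\xi^4\le\xi$. ∎

## D Learning RBM States by Learning Feedforward Networks

### D.1 From Monomials to Coefficients

**Lemma 7.** *Let $\hat F$ be admissible with $m$ terms, let $\xi\in(0,1)$, and let $K\ge1$ be an integer. Let $\mathcal S$ be a nonempty family closed under taking subsets. Suppose that*

(i) *$\mathbb E|\partial_SR(Z)|\le\xi$ for all $S\notin\mathcal S$, and*

(ii) *$\|\partial_iR\|^{K+1}/(K+1)!\le\xi$ for all $i$.*

*Then a $1$-local algorithm with Pauli measurements runs in time $\mathrm{poly}(n,m,|\mathcal S|^K,1/\xi,\log(1/\delta))$ and, with probability at least $1-\delta$, returns $\tilde F$ such that $|\tilde F_T-F_T|_*=O(\xi^{\nu^2})$ for all nonempty $T$. The implied constant does not depend on $K$.*

*Proof.* **Approximation.** If $T\notin\mathcal S$, then no superset of $T$ is in $\mathcal S$. Take expectations in (1), and use (3), assumption (i) and Lemma 2(a). This gives

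$$
\sum_{T\ni i,\ T\notin\mathcal S}|R_T|\le\sum_{S\ni i}2^{|S|}\min\{A_S,\xi\}=O(\xi^\nu).
$$

Define

$$
u_i=e^{\partial_iR},\qquad q_i=\sum_{T\ni i,\ T\in\mathcal S}R_T\,z_{T\setminus\{i\}},\qquad P_i=\sum_{k=0}^K\frac{q_i^k}{k!}.
$$

Since $\|q_i\|\le\|\partial_iR\|\le\Gamma$, we have $\|P_i\|\le e^\Gamma$. By (ii),

$$
\|u_i-P_i\|\le e^\Gamma\big(\|\partial_iR-q_i\|+\xi\big)=O(\xi^\nu).
$$

Let $\mathcal P_i$ be the set of polynomials of norm at most $e^\Gamma$ whose monomials avoid $i$ and are unions of at most $K$ members of $\mathcal S$. This set is convex and contains $P_i$.

**Regression.** By Theorem 1, after the other qubits are measured, qubit $i$ is in the state proportional to $|0\rangle+e^{\partial_iF}|1\rangle$. Let $\pi_i=1/(1+|e^{\partial_iF}|^2)\ge1/\beta$ be its probability of reading $0$. Its Pauli expectations satisfy

$$
\langle\mathsf X\rangle+\mathrm i\langle\mathsf Y\rangle=2\pi_ie^{\partial_iF}=2\pi_iu_i\,e^{\partial_i\hat F}. \tag{8}
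$$

Up to an additive constant, the loss $\mathbb E[\pi_i|P-u_i|^2]$ equals

$$
\sum_{B,B'}\overline{P_B}P_{B'}\,\mathbb E[(1-Z_i)Z_BZ_{B'}]-2\operatorname{Re}\sum_B\overline{P_B}\,\mathbb E[Z_B\pi_iu_i].
$$

Estimate the expectations in the first sum from one common set of computational-basis samples, so that the empirical loss is convex. By (8) and (3), measuring $\mathsf X$ or $\mathsf Y$ on qubit $i$ gives bounded unbiased estimates of those in the second sum.

Estimating every entry to within $\xi^2$ changes the loss by $O(\xi^2)$, uniformly on $\mathcal P_i$. Minimize the empirical loss over $\mathcal P_i$ to within $\xi^2$, and call the result $\hat P_i$. Comparison with $P_i$ gives $\mathbb E|\hat P_i-u_i|^2=O(\xi^{2\nu})$.

**Logarithms.** Let $\hat g_i=\operatorname{Log}\hat P_i$ where $|\hat P_i|\ge e^{-\Gamma}/2$, and $\hat g_i=0$ elsewhere. Then $\hat g_i=O(1)$. We claim that, pointwise,

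$$
|\hat g_i-\partial_iR|_*=O(|\hat P_i-u_i|).
$$

If $|\hat P_i-u_i|\le e^{-\Gamma}/2$, then $|\hat P_i/u_i-1|\le1/2$, and the left side equals $|\operatorname{Log}(\hat P_i/u_i)|\le2e^\Gamma|\hat P_i-u_i|$. Otherwise the claim holds because the left side is bounded.

So $\mathbb E|\hat g_i-\partial_iR|_*\le\eta$ for all $i$, where $\eta=C_2\xi^\nu$ and $C_2\ge1$ is a constant.

**Differences.** Put $\eta_S=(2\beta)^{|S|}\eta$. For each nonempty $S\in\mathcal S$, choose $i\in S$ and let $d_S=\partial_{S\setminus\{i\}}\hat g_i$. The difference $d_S-\partial_SR$ is a signed sum of at most $2^{|S|}$ values of $\hat g_i-\partial_iR$. So Lemma 2(c) gives $\mathbb E|d_S-\partial_SR|_*\le\eta_S$.

Estimate $\mathbb E|d_S|_*$ to within $\eta_S$ from fresh samples. Keep $S$ if the estimate exceeds $3\eta_S$, and otherwise reset $d_S$ to $0$. Also set $d_S=0$ for $S\notin\mathcal S$. We claim that now, for every nonempty $S$,

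$$
\mathbb E|d_S-\partial_SR|_*\le\min\{A_S,5\eta_S\}. \tag{9}
$$

If $S$ is kept, then $A_S\ge\mathbb E|\partial_SR|_*>\eta_S$, while the error is at most $\eta_S$. If $S$ is reset, the error is $\mathbb E|\partial_SR|_*$, which is at most both $5\eta_S$ and $A_S$. If $S\notin\mathcal S$, use (i) and (3).

**Coefficients.** For nonempty $T$ and a fresh sample $Z$, let

$$
Y_T=\sum_{S\supseteq T}(-1)^{|S\setminus T|}Z_{S\setminus T}\,d_S(Z).
$$

The multipliers lie in $\{0,\pm1\}$, so we can compare this sum with (1) modulo $2\pi\mathrm i$. By (9) and Lemma 2(a),

$$
\mathbb E|Y_T-R_T|_*\le\omega,\qquad\text{where }\omega=C_3\xi^{\nu^2}\text{ for a constant }C_3.
$$

For $T\notin\mathcal S$ we have $Y_T=0$, and we take $\tilde R_T=0$.

For $T\in\mathcal S$ we use the median trick of Nemirovski and Yudin (1983), with distances measured by $|\cdot|_*$. Draw $O(\log(2|\mathcal S|/\delta))$ values of $Y_T$. By Markov's and Hoeffding's inequalities, with the required probability more than half of them are within $4\omega$ of $R_T$. Let $\tilde R_T$ be any drawn value that is within $8\omega$ of more than half of the values. Such a value exists, and it is within $12\omega$ of $R_T$.

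Return $\tilde F=\hat F+\tilde R$. Every estimate above is the mean of a random variable whose range is polynomial relative to the required accuracy. Hoeffding's inequality and a union bound give the stated cost. ∎

### D.2 The Main Theorem

**Theorem 5.** *Fix $s\in(0,1)$ and $\lambda\ge1$. There is an algorithm that, given $\epsilon,\delta\in(0,1/2)$ and copies of an $(s,\lambda)$-bounded state $\psi$, uses $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ copies and time and outputs a polynomial $\hat F$. With probability at least $1-\delta$, the unit vector $\hat\psi\propto e^{\hat F}$ satisfies*

$$
\hat\psi(z)=e^{\mathrm i\varphi+u(z)}\,\psi(z),\qquad|u(z)|\le\epsilon\quad\text{for all }z,
$$

*for some real $\varphi$. In particular, the trace distance is at most $2\epsilon$. The algorithm uses only single-qubit Pauli measurements, and it is $O\big(\log(n/\epsilon)/\log\log(n/\epsilon)\big)$-local as $n/\epsilon\to\infty$.*

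*Proof.* Let $\theta_0$ be a small constant. We run rounds with $\theta=\theta_0,\theta_0/2,\theta_0/4,\dots$ and $\xi=\theta^{2/\nu^2}$. Each round applies Lemma 7, whose error is $O(\theta^2)\le\theta/6$. Lemma 3 then yields a $(\theta/2)$-accurate hypothesis for the next round. It remains to supply the inputs of Lemma 7.

In the first round, take $\hat F=0$, and let $\mathcal S$ consist of all sets of size at most $D(\xi)$. Condition (i) follows from (3) and Lemma 2(b). Condition (ii) holds for any $K$ with $\Gamma^{K+1}/(K+1)!\le\xi$. Here $\xi$, $D(\xi)$ and $K$ are constants, so the round takes polynomial time.

In every later round, $\hat F$ is $\theta$-accurate. Obtain $\mathcal S$ from Algorithm 1, and take $K$ as in (5). Condition (i) is Lemma 6. By (4) we have $\|\partial_iR\|\le\theta^{\nu/2}$, which gives (ii). The round takes time $\mathrm{poly}(n,1/\theta,\log(1/\delta))$.

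By (4), a $\theta$-accurate hypothesis has $\|R\|=O(n\theta^\nu)$. This is at most $\epsilon/2$ after $O(\log(n/\epsilon))$ rounds, when $\theta=\Theta((\epsilon/n)^{1/\nu})$. Divide the failure probability among the rounds, and abort if a round exceeds its time bound.

At the end, $\hat\psi=b\,e^{-R}\psi$ for a scalar $b$. Both states are unit vectors and $|R|\le\epsilon/2$, so $\big|\log|b|\big|\le\epsilon/2$. This gives the stated form. No copy has more than $\max\{1,D(\xi)\}$ qubits measured outside the computational basis. ∎

## E Lower Bounds

### E.1 Computational-Basis Measurements

Let $\chi_S(z)=\prod_{i\in S}(1-2z_i)$. We use the standard hardness assumption for sparse parity with noise, and only for constant $k$.

**Assumption 1.** Distinguishing the uniform distribution on $\{0,1\}^n$ from $2^{-n}(1+\frac12\chi_S)$, for an unknown set $S$ of size $k$, requires time $n^{\Omega(k)}$.

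**Theorem 6.** *Under Assumption 1, for no $s\in(0,1]$ and $\lambda\ge1$ does a $0$-local algorithm learn all positive $(s,\lambda)$-bounded states to trace distance $\epsilon$, with probability $2/3$, in time $\mathrm{poly}(n,1/\epsilon)$. The output may be any description whose unnormalized amplitudes can be evaluated in polynomial time.*

*Proof.* We follow the construction of Bresler et al. (2019), keeping the weights small. Fix $S$ of size $k$. For each nonempty $U\subseteq S$, choose a real $c_U$ at which the $|U|$-th derivative of $\log\cosh$ takes a value $b_U\ne0$.

Consider a real unit on $U$ with bias $c_U$, one weight equal to $t$, and the other weights equal to $|t|$. In its $\log\cosh$, the coefficient of $z_U$ is continuous in $t$ and equals $(1+o(1))\,b_U\,t|t|^{|U|-1}$ as $t\to0$. So it takes every sufficiently small value, with $t$ tending to zero as the value does. Its other nonconstant monomials are proper subsets of $U$, and their coefficients tend to zero with $t$.

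Choose these units in order of decreasing $|U|$, each with $\alpha=1/2$, so that the nonconstant coefficients of $\log p$ match those of $\gamma\chi_S$. As $\gamma\to0$, all weights tend to zero. So for some small $\gamma=\gamma(k)>0$, the state $\sqrt p$ with $p=2^{-n}(1+\tanh(\gamma)\chi_S)$ is $(s,1)$-bounded. So is the uniform state. Mixing the samples of Assumption 1 with uniform strings lowers their bias from $1/2$ to $\tanh\gamma$, and thus simulates computational-basis measurements of one of these two states.

Run the learner with $\epsilon$ a small constant multiple of $\gamma$, and let $\hat p$ be the distribution of its output. On success, $\hat p$ is within $\epsilon$ of the true distribution in total variation. By Markov's inequality, the two agree up to a factor $e^{\pm\gamma/4}$ on 99% of the cube.

For independent uniform $z,z'$, test whether $\hat p(z)/\hat p(z')\in[e^{-\gamma},e^\gamma]$. The test passes with probability at least $0.98$ in the uniform case, and at most $0.52$ in the parity case. Repetition gives a distinguisher running in time $O_k(n^{C})$ with $C$ independent of $k$. This contradicts Assumption 1. ∎

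### E.2 The Endpoint $s=1$

**Theorem 7.** *For every fixed $k$, a $\sqrt n$-local learner that learns all $(1,5)$-bounded states to trace distance $1/4$, with probability $2/3$, uses $\Omega_k(n^{k/4})$ copies.*

*Proof.* We build two states that differ essentially only in the relative phase of two distant peaks. Let $m(z)=\frac1n\sum_i(2z_i-1)$.

**The magnitudes.** Let $p(z)\propto\cosh(2m(z))^n$ and $\psi_0=\sqrt p$. This state has $n$ real units with $\alpha=1/2$ and all weights equal to $4/n$.

Let $H(m)$ be the entropy of a $\pm1$ variable with mean $m$, and let $\Phi(m)=\log\cosh(2m)+H(m)$. The total unnormalized weight of the strings with $m(z)=m$ is $e^{n\Phi(m)}$, up to a factor $n+1$.

The derivative $\Phi'(m)=2\tanh(2m)-\tanh^{-1}(m)$ is strictly concave on $[0,1)$. It vanishes at $0$ with positive slope, and tends to $-\infty$ at $1$. So the even function $\Phi$ has exactly two maximizers $\pm m^*$, with $0<m^*<1$ and $\Phi''(m^*)<0$. It follows that

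$$
\Pr\big[\,\big||m(Z)|-m^*\big|>n^{-1/4}\,\big]\le e^{-\Omega(\sqrt n)}. \tag{10}
$$

By symmetry, the two peaks have equal mass.

**The phases.** There is a finite real combination $h(m)=\sum_l\gamma_l\log\cosh(c_l+m)$ with $h(-m^*)=0$ and $h(m^*)=\pi$, whose first $k$ derivatives vanish at both points.

To see this, it suffices to show that these $2k+2$ linear functionals are independent on the span of the translates of $\log\cosh$. Differentiating a dependence with respect to the translation $c$ gives a linear relation among the functions $\tanh^{(r)}(c\pm m^*)$, for $0\le r\le k$. These functions have poles of order $r+1$ at $c=\mp m^*+\mathrm i\pi/2$, so the relation is trivial.

Let $\psi_1=e^{\mathrm ih(m)}\psi_0$. The term $\mathrm i\gamma_l\log\cosh(c_l+m)$ is realized by $\lceil|\gamma_l|\rceil$ real units with weights $2/n$. The number of these units does not depend on $n$, so for large $n$ both states are $(1,5)$-bounded. By (10),

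$$
\langle\psi_0|\psi_1\rangle=\mathbb E\,e^{\mathrm ih(m(Z))}\longrightarrow\tfrac12(1+e^{\mathrm i\pi})=0 .
$$

So for large $n$ the learner distinguishes $\psi_0$ from $\psi_1$ with probability $2/3$.

**Indistinguishability.** Fix a set $T$ with $|T|\le\sqrt n$. The bits outside $T$ have the same law under both states. Changing the bits in $T$ moves $m$ by at most $2/\sqrt n$. So by (10), except with probability $e^{-\Omega(\sqrt n)}$, all completions of the measured bits have $m$ within $3n^{-1/4}$ of the same point $\pm m^*$.

On these completions, $h$ is constant up to $O_k(n^{-k/4})$. The two possible states on $T$ are therefore within $O_k(n^{-k/4})$ in trace distance. Hence, given any history, the outcomes from the next copy differ by $O_k(n^{-k/4})$ in total variation.

Couple the two experiments copy by copy. After $N$ copies, the transcripts differ by $O_k(Nn^{-k/4})$ in total variation. This must be at least $1/3$, so $N=\Omega_k(n^{k/4})$. ∎
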